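# A Sharp Deadly Triad Theorem for Stochastic Approximation and Reinforcement Learning via Hidden Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in reinforcement learning is whether off-policy learning with linear features can be made stable without a second weight vector. We answer it for stochastic approximation algorithms that read a finite window of the trajectory and whose expected update is contractive near a unique equilibrium. Let $d$ be the number of features, $\gamma$ the discount factor, and $\chi$ the second moment of the importance sampling ratio. If $\gamma^2\chi\le1$, then $d$ parameters suffice. If $\gamma^2\chi>1$, then an algorithm that solves every realizable problem with square-integrable data and a nonsingular temporal difference (TD) matrix needs $2d$ parameters, which is the number used by gradient TD. The update may be nonlinear and nonsmooth, and the window may have any length. For linear algorithms driven by TD errors, fewer than $2d$ parameters force almost sure divergence on a finite Markov decision process. The proof hides an arbitrary linear system in one ergodic trajectory and then bounds the dimension of any stable solver by a topological degree argument.

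## 1 Introduction

Since Robbins and Monro (1951), incremental learning algorithms have been analyzed through the stochastic approximation (SA) recursion
$$\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).\tag{SA}$$
The theory reduces convergence to a property of the expected update. Liu, Xie and Zhang (2026) show that contractivity in an arbitrary norm yields almost sure convergence rates under Markovian noise. They apply this to a family of TD algorithms in which $Y_n$ is a finite window of the trajectory, assuming that the mean matrix is Hurwitz. This raises a converse question: when does an algorithm satisfying such a hypothesis exist?

The question matters most in off-policy reinforcement learning (RL). Bootstrapping, function approximation and off-policy sampling together can cause divergence (Baird, 1995; Tsitsiklis and Van Roy, 1997), a combination known as the deadly triad (Sutton and Barto, 2018). Each standard remedy has a cost. Gradient TD doubles the number of weights (Sutton et al., 2008, 2009). Emphatic TD keeps one weight vector, but uses a trace of the entire past whose variance can be infinite (Sutton et al., 2016; Yu, 2015). Multi-step and truncated emphatic methods need a window length that depends on the environment (Chen et al., 2025; Zhang and Whiteson, 2022).

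One would like an algorithm that

- (i) is stable without being tuned to the environment,
- (ii) reads only a bounded window of data at each step, and
- (iii) learns a single weight vector, or at least fewer parameters than gradient TD.

Table 1 summarizes the known methods. The classical counterexamples concern particular updates, so they leave open whether a better $F$ achieves all three goals. Our main contribution is **a proof that (i)–(iii) are incompatible, with the exact threshold on the policy mismatch and the exact number of parameters required.**

| | Parameters | Finite window | Stable without tuning |
|---|---|---|---|
| One-step TD | $d$ | yes | no |
| Multi-step TD, Retrace, Tree-Backup | $d$ | yes | no |
| Truncated emphatic TD | $d$ | yes | no |
| Emphatic TD | $d$ | no | yes |
| Gradient TD | $2d$ | yes | yes |
| **Every update $F$ (this work)** | fewer than $2d$ | yes | **no, once $\gamma^2\chi>1$** |

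*Table 1: Off-policy algorithms with $d$ linear features, on problems with a nonsingular TD matrix.*

The proof has two parts. We first construct realizable problems whose window statistics depend affinely on an arbitrary linear system $Mw=b$ and reveal nothing else about its solution. We then show that a stable vector field depending affinely on $(M,b)$ needs $2d$ coordinates to solve that system.

## 2 Main Results

Fix $\gamma\in(0,1)$, $d\ge1$ and a finite action set $\mathcal A$. Let the target policy $\pi$ and the behavior policy $\pi_b>0$ be distributions on $\mathcal A$. Using the same policies in every state only strengthens our lower bounds. Define
$$\varrho(a)\doteq\frac{\pi(a)}{\pi_b(a)},\qquad \chi\doteq\sum_a\pi_b(a)\varrho(a)^2 .$$
Thus $\chi-1$ is the chi-square divergence between the policies. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its operator norm.

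Consider a Markov decision process (MDP) with countably many states and reward values, and features $\phi(s,a)\in\mathbb R^d$. The data are generated by $A_n\sim\pi_b$ and $(R_{n+1},S_{n+1})\sim p(\cdot\,|S_n,A_n)$. Write $\phi_n\doteq\phi(S_n,A_n)$ and $\varrho_n\doteq\varrho(A_n)$. We call the MDP with its features a *problem* if the following two assumptions hold.

**Assumption 2.1.** The behavior chain is irreducible, aperiodic and positive recurrent. In stationarity, $\phi_n$ and $R_{n+1}$ are square integrable and $\mathbb E[\phi_n\phi_n^\top]\succ0$.

**Assumption 2.2.** Under $\pi$, the discounted return is absolutely integrable from every state-action pair, and its mean is $q_\pi(s,a)=\phi(s,a)^\top w_*$ for some $w_*\in\mathbb R^d$.

Expectations refer to the stationary behavior chain. Define
$$\delta_n(w)\doteq R_{n+1}+\gamma\varrho_{n+1}\phi_{n+1}^\top w-\phi_n^\top w,$$
$$\bar A\doteq\mathbb E[\phi_n(\phi_n-\gamma\varrho_{n+1}\phi_{n+1})^\top],\qquad \bar b\doteq\mathbb E[\phi_nR_{n+1}].$$
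The Bellman equation gives $\bar Aw_*=\bar b$. A problem is *regular* if $\bar A$ is nonsingular, which is the usual assumption for gradient TD. It is *finite* if it has finitely many states and reward values.

The learner sees a state through its features. Let $O_n\doteq(\phi(S_n,\cdot),A_n)$ and, for a window length $N\ge1$,
$$Y_n\doteq(O_n,R_{n+1},O_{n+1},\dots,R_{n+N},O_{n+N}).$$
An *algorithm of dimension* $D\ge d$ runs (SA) in $\mathbb R^D$ and outputs $\Psi(\theta_n)$, where $\Psi:\mathbb R^D\to\mathbb R^d$ is any function. The choice of $N$, $F$ and $\Psi$ may depend on $\gamma,d,\pi,\pi_b$, but not on the problem.

**Assumption 2.3.** For every $y$, the map $F(\cdot,y)$ is locally Lipschitz.

**Definition 1.** A locally Lipschitz map $f:\mathbb R^D\to\mathbb R^D$ is *stable* if it has exactly one zero $\theta_*$ and, for some $\beta>0$ and some norm, $\theta\mapsto\theta+\beta f(\theta)$ is a contraction on a neighborhood of $\theta_*$. An algorithm *solves* a problem if its expected update $f(\theta)\doteq\mathbb E[F(\theta,Y_n)]$ exists and is stable, and $\Psi(\theta_*)=w_*$.

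The norm, $\beta$ and the neighborhood may depend on the problem. Stability is weaker than the contraction assumption of Liu et al. (2026). It also holds for every $C^1$ map with a unique zero at which the Jacobian is Hurwitz.

To obtain finite counterexamples we use one more condition. Here $\|y\|$ is the norm of all features and rewards in the window.

**Condition 2.4.** $F(\theta,y)=\sum_{i=1}^IT_i(y)G_i(\theta)$ for finitely many locally Lipschitz $G_i$ and scalar functions satisfying $|T_i(y)|\le C(1+\|y\|^2)$.

Every finite-window method named in Table 1 satisfies this condition.

**Theorem 1.**

1. *If $\gamma^2\chi\le1$, one-step TD has dimension $d$ and solves every problem.*
2. *If $\gamma^2\chi>1$, the least dimension of an algorithm that solves every regular problem is $2d$. Gradient TD attains it. Every algorithm of smaller dimension fails on a regular problem whose behavior chain is uniformly ergodic.*
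3. *If the algorithm of smaller dimension satisfies Condition 2.4, that problem can be chosen finite.*

The proof is in Appendix B.3. The two upper bounds are elementary or known, and the lower bound is the contribution. On finite regular problems, Theorem 1 of Liu et al. (2026) supplies almost sure rates for the optimal algorithm in each regime.

The threshold is small in practice. Suppose $\pi$ is deterministic and $\pi_b$ deviates from it with probability $\varepsilon$. Then $\gamma^2\chi>1$ means $\varepsilon>1-\gamma^2$, which is about $2\%$ for $\gamma=0.99$.

**Remark 1.** Uniqueness of the zero cannot be dropped from Definition 1. Following the idea of Nussbaum (1983), take $d=D=1$, $\Psi(\theta)=\theta\sin\theta$ and $F=\phi_n\delta_n(\Psi(\theta))$. Then $f(\theta)=\bar A(w_*-\theta\sin\theta)$ has attracting zeros with the correct output for either sign of $\bar A$.

**Remark 2.** Part 3 needs some restriction on growth. Take $d=1$ and $F=\phi_n^{k-1}\delta_n(w)$ with $k$ even. By Hölder's inequality, the slope of $-f$ is at least $(1-\gamma\|\varrho\|_{L^{k/(k-1)}(\pi_b)})\,\mathbb E[\phi_n^k]$. For large $k$ this is positive on every finite problem.

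## 3 Hidden Linear Systems and Proof of Theorem 1

Throughout this section, $\gamma^2\chi>1$. Define
$$\bar\phi(s)\doteq\sum_a\pi(a)\phi(s,a),\qquad h(s,a)\doteq\phi(s,a)-\gamma\,\mathbb E[\bar\phi(S_{n+1})\mid S_n=s,A_n=a].$$
The function $\phi^\top w$ satisfies the Bellman equation at $(s,a)$ exactly when the mean reward there is $h(s,a)^\top w$.

### 3.1 Background on Growing Features

The classical source of divergence is a feature that grows along the target policy (Tsitsiklis and Van Roy, 1996). We use a randomized form of this device. Put $g(a)\doteq\varrho(a)/(\gamma\chi)$, so that
$$\gamma\sum_a\pi(a)g(a)=1,\qquad \lambda\doteq\sum_a\pi_b(a)g(a)^2=\frac1{\gamma^2\chi}<1.\tag{1}$$

A *run* of length $L$ is a string of $L$ states, each carrying a level in $\mathbb R^d$. The first level is called the *seed*. A state of level $x$ has feature vector $g(a)x$ for action $a$. Except at the last step, this action yields reward zero and leads to a state of level $g(a)x$.

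By (1), a state of level $x$ has $\gamma\bar\phi=x$. Hence $h=0$ at every step but the last, and every $w$ satisfies the Bellman equation there. Under $\pi_b$, the feature vector at step $t$ of a run with seed $x$ has second moment $\lambda^t\|x\|^2$. A run therefore carries value to a step where the behavior policy sees very little of it.

### 3.2 Limitations of Prior Counterexamples

Against one particular update, it suffices to make the last step of a run negligible. A general $F$ may amplify exactly that step. Letting the run continue forever does not help, because its value is then never paid and realizability is lost.

Statistical lower bounds take a different route and exhibit problems that the data can hardly distinguish (Wang et al., 2021; Amortila et al., 2020). That cannot separate $2d-1$ parameters from $2d$, since gradient TD solves every regular problem.

We therefore need a family in which the end of the run is hidden exactly, and in which the remaining information suffices for gradient TD but not for a smaller algorithm.

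### 3.3 Hiding a Linear System

**Lemma 1.** *For every $N$ there are MDPs with features, $\mathcal P(M,b,w)$, indexed by $M\in\mathbb R^{d\times d}$ and $b,w\in\mathbb R^d$ with $\|M\|,\|b\|<1/3$ and $\|w\|<1$. They are uniformly ergodic, satisfy Assumption 2.1, and have the following properties.*

- *(a) If $b=Mw$, then Assumption 2.2 holds with $w_*=w$.*
- *(b) The law of $Y_n$ does not depend on $w$. It is affine in $(M,b)$, and only finitely many of its atoms vary.*
- *(c) $\bar A=cM$ and $\bar b=cb$ for a constant $c>0$.*

*Given finitely many functions $T_i$ of at most quadratic growth, there is also such a family on common finite state and reward sets, with (b) replaced by:*

- *(b′) Each $\mathbb E[T_i(Y_n)]$ is independent of $w$, and at $w=0$ the law of $Y_n$ is affine in $(M,b)$.*

The proof is in Appendix B.1. The last step of a run must pay a reward with mean $\phi^\top w$, which reveals $w$. We cancel this signal with a decoy run that looks identical through the window and pays $-\phi^\top w$. To satisfy the Bellman equation, the decoy sometimes continues into a further run. The payment of that run is cancelled by another decoy, and so on. The inequality $\lambda<1$ keeps the whole sequence square integrable.

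### 3.4 The Dimension of a Stable Linear Solver

By Lemma 1, the expected update of any algorithm on this family has the form
$$f_z(\theta)=f_0(\theta)+H(\theta)z,\qquad z=(M,b)\in\mathbb R^{d^2+d},\quad \theta\in\mathbb R^D.\tag{2}$$
The regular problems of the family correspond to the open set
$$\Omega\doteq\{(M,b):\ M\text{ is invertible},\ \|M\|<1/3,\ \|M^{-1}b\|<1\}.$$
Call $z\in\Omega$ *solved* if $f_z$ is stable and $\Psi$ maps its zero to $M^{-1}b$.

**Lemma 2.** *Let $f_0$ and $H$ be locally Lipschitz, and let $D<2d$.*

1. *Some $z\in\Omega$ is not solved.*
2. *If $f_0$, $H$ and $\Psi$ are $C^1$, the unsolved points contain a nonempty open set.*

The proof is in Appendix B.2. The case of a single weight vector, $\theta=w$, shows the obstruction. Correctness forces $f_{(M,Mw)}(w)=0$, and letting $M\to0$ shows that $f_0$ vanishes on the unit ball. Then $f_{-z}=-f_z$ there. The problems $z$ and $-z$ have the same solution and opposite dynamics, so they cannot both be stable.

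With auxiliary parameters, we find a line of problems that share one equilibrium and along which $\det M$ changes sign $d$ times. Each sign change reverses the orientation of the equilibrium unless the auxiliary parameters compensate. Their contribution is a polynomial of degree at most $D-d$, so $D-d\ge d$.

### 3.5 A Side Product

Taking $M=0$ and $b=0$ in Lemma 1 shows that regularity cannot be removed from Theorem 1.

**Corollary 1.** *If $\gamma^2\chi>1$, then for every $N$ there are problems with a common law of $Y_n$ and with $w_*$ ranging over the open unit ball. No algorithm of any dimension solves all of them.*

If the algorithm must find the TD fixed point, as gradient TD does, then bounded features suffice for the lower bound and Condition 2.4 is not needed.

**Corollary 2.** *Let $\gamma^2\chi>1$. Suppose that an algorithm has a stable expected update with $\Psi(\theta_*)=\bar A^{-1}\bar b$ on every finite MDP satisfying Assumption 2.1, $\|\phi\|\le1$, $|R_n|\le1$ and $\det\bar A\ne0$. Then $D\ge2d$.*

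*Proof.* Take a finite family from Lemma 1 with $w=0$. Divide features and rewards by one large constant, which preserves $\bar A^{-1}\bar b=M^{-1}b$. By (b′) the expected update has the form (2), so Lemma 2 applies. ∎

## 4 Applications

Theorem 1 concerns the expected update. For linear algorithms we can prove divergence of the iterates themselves. We can also exclude the possibility that a smaller algorithm merely has a different exceptional set from gradient TD.

Let $\theta=(w,v)\in\mathbb R^d\times\mathbb R^m$ and consider
$$F(\theta,Y_n)=\sum_{i=0}^{N-1}Z_i(O_n,\dots,O_{n+i})\,\delta_{n+i}(w)+B(O_n,\dots,O_{n+N})\,v.\tag{3}$$
Here $Z_i$ takes values in $\mathbb R^{d+m}$ and $B$ in $\mathbb R^{(d+m)\times m}$. Both may depend nonlinearly on the features and actions. The point $(w_*,0)$ is always a zero of the expected update.

**Condition 4.1.** Each $Z_i$ grows at most linearly in the features. The Jacobian of the expected update is nonsingular on at least one finite problem.

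The second requirement holds as soon as the algorithm solves one finite problem.

**Theorem 2 (Almost sure divergence).** *Let $\gamma^2\chi>1$ and $m<d$, and let (3) satisfy Condition 4.1. Then there is a finite problem with zero rewards, hence with $w_*=0$, having the following property. For $\alpha_n=\alpha/(n+1)^\eta$ with $1/2<\eta\le1$, for all but countably many $\alpha>0$ and Lebesgue almost every $\theta_0$,*
$$\limsup_{n\to\infty}\frac{\log\|w_n\|}{\sum_{k<n}\alpha_k}>0\quad\text{a.s.}$$
*The property persists under all sufficiently small changes of the transition probabilities.*

The proof is in Appendix C. Gradient TD has the form (3) with $m=d$, so the restriction $m<d$ is sharp.

| Algorithm with window length $N$ | $c(a)$ |
|---|---|
| Off-policy multi-step TD | $\varrho(a)$ |
| Retrace (Munos et al., 2016) | $\lambda_0\min\{1,\varrho(a)\}$ |
| Tree-Backup (Precup et al., 2000) | $\lambda_0\pi(a)$ |
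| $Q^\pi(\lambda_0)$ (Harutyunyan et al., 2016) | $\lambda_0$ |

*Table 2: Instances of (3) with $m=0$ and $Z_i=\gamma^ic(A_{n+1})\cdots c(A_{n+i})\phi_n$, where $\lambda_0$ is the trace parameter.*

These algorithms belong to the generalized TD template of Chen et al. (2025) and Liu et al. (2026). Condition 4.1 above holds for every $c\ge0$. To see this, take $d$ states with features $e_1,\dots,e_d$ and let the state change rarely and symmetrically. The Jacobian is then close to a negative multiple of the identity.

Consequently, once $\gamma^2\chi>1$, no fixed choice of $c$ and $N$ satisfies the Hurwitz condition of Liu et al. (2026) on all finite problems. The same holds for truncated emphatic TD with a fixed truncation length. Theorem 2 also rules out every repair of the form (3) satisfying Condition 4.1 with $m<d$. This covers feature-dependent clipping and gradient corrections with a compressed auxiliary vector.

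## 5 Related Work

**The deadly triad.** Beyond the classical examples, Touati et al. (2018) show that Tree-Backup and Retrace can diverge, and Jiang et al. (2021) study the instability of multi-step TD. Sufficient conditions for stability under mild mismatch appear in Kolter (2011) and Jiang et al. (2021). The quantity $\gamma^2\chi$ is known to govern the variance of the emphatic trace (Hallak et al., 2016). Emphatic TD and the method of Yao (2023), which pairs independent samples from buffers, use one weight vector but no bounded window. We know of no earlier lower bound on the number of parameters of a general off-policy SA algorithm.

**Statistical lower bounds.** Wang et al. (2021) and Amortila et al. (2020) show that realizability and feature coverage do not make off-policy evaluation tractable. Jia et al. (2024) obtain lower bounds for trajectory data. Perdomo et al. (2023) characterize when linear estimators succeed, and Amortila et al. (2026) give error bounds under invertibility of $\bar A$. Corollary 1 belongs to this line of work. Theorem 1 identifies an obstruction that remains when the data do determine the value function.

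**Stable dynamics with an unknown sign.** The need for extra dynamics when a gain has unknown sign is a theme of adaptive control (Nussbaum, 1983). Lower bounds for stationary linear iterations through characteristic polynomials appear in Arjevani et al. (2016). Our Lemma 3 strengthens, over the reals, the fact that a space of $d\times d$ matrices of codimension less than $d$ contains an invertible matrix (Dieudonné, 1949).

## 6 Conclusion

For finite-window algorithms, the dimension needed for stable off-policy evaluation jumps from $d$ to $2d$ when $\gamma^2\chi$ exceeds one. Two questions remain open.

First, our counterexamples for unrestricted $F$ have square-integrable but unbounded features and rewards. For $d\ge2$, we do not know the least dimension when only finite realizable problems must be solved and Condition 2.4 is dropped.

Second, the lower bounds do not cover updates that vary with time or have unbounded memory, and Theorem 1 requires a unique equilibrium. It would be useful to quantify how those resources trade against the second weight vector.

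## A Auxiliary Lemmas

**Lemma 3.** *There is $K=K(d)<\infty$ with the following property. Every linear subspace $V\subseteq\mathbb R^{d\times d}$ of codimension at most $d-1$ contains a matrix $X$ with $\|X\|\le K$ and with $d$ distinct real eigenvalues, all of modulus greater than one.*

*Proof.* We first find a matrix with $d$ distinct nonzero real eigenvalues, by induction on $d$. The case $d=1$ is clear. Let $d\ge2$, and let $V^\perp$ be the orthogonal complement for the trace inner product. If $V^\perp\subseteq\mathbb RI$, take $\operatorname{diag}(1,\dots,d-1,-d(d-1)/2)$. Otherwise fix a nonscalar $C_0\in V^\perp$.

Some basis vector satisfies $Ve_i=\mathbb R^d$. If not, $V^\perp$ would contain $d$ independent matrices $y_ie_i^\top$. The condition $Ve=\mathbb R^d$ therefore holds outside a proper algebraic set of vectors $e$. Choose such a unit vector that is not an eigenvector of $C_0^\top$. After an orthogonal change of basis, $e=e_1$.

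Let $V'$ consist of the lower right $(d-1)\times(d-1)$ blocks of those $X\in V$ with $Xe_1=0$. Suppose $C'\perp V'$. Pairing $C'$ with the block of $X\in V$ gives a linear function of $Xe_1$, say $-y^\top Xe_1$. Hence $V^\perp$ contains the matrix with first column $y$, lower right block $C'$, and zeros elsewhere. The matrix $C_0$ does not have this shape, so $\operatorname{codim}V'\le\dim V^\perp-1\le d-2$.

By induction there is $X_0\in V$ with $X_0e_1=0$ whose block has $d-1$ distinct nonzero real eigenvalues. Choose $X_1\in V$ with $X_1e_1=e_1$. For small $\varepsilon>0$, the block triangular matrix $X_0+\varepsilon X_1$ has $d$ distinct nonzero real eigenvalues. Rescaling makes their moduli exceed one.

For the uniform bound we may assume $\operatorname{codim}V=d-1$. The spectral property is open. So if $X$ works for $V$, its orthogonal projection works for every nearby subspace. Compactness of the Grassmannian gives $K$. ∎

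We use the local Brouwer degree of a continuous map at an isolated zero (Deimling, 1985, Chapter 1). The identity has degree one. The degree is invariant under homotopies with no other zero in a fixed ball. Composition with an invertible linear map multiplies it by the sign of the determinant.

**Lemma 4.** *A stable map has local degree $(-1)^D$ at its zero. If the maps (2) have locally Lipschitz coefficients and are stable for all $z\in\Omega$, their zero $\vartheta(z)$ is locally Lipschitz in $z$.*

*Proof.* Let $T=\mathrm{id}+\beta f$. The homotopy $\theta-\theta_*-\tau(T(\theta)-\theta_*)$, $0\le\tau\le1$, joins $\theta-\theta_*$ to $-\beta f$ and has no other zero near $\theta_*$. This proves the first claim.

For $z'$ near $z$, the maps $\mathrm{id}+\beta f_{z'}$ are uniform contractions of a small closed ball around $\vartheta(z)$ into itself. They are Lipschitz in $z'$, hence so are their fixed points. ∎

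**Lemma 5.** *Let $J_n$ be a matrix-valued function of a finite irreducible Markov chain, with stationary mean $J$. Suppose $Jx=\mu x$ with $\mu>0$, and let $P$ be a matrix with $Px\ne0$. Let $\theta_{n+1}=(I+\alpha_nJ_n)\theta_n$ with the learning rates of Theorem 2. Then the conclusion of Theorem 2 holds for $w_n=P\theta_n$.*

*Proof.* Outside a countable set of values of $\alpha$, all factors $I+\alpha_nJ_n$ are invertible. The Poisson equation writes $J_n-J$ as a bounded martingale difference plus a bounded telescoping term. Since $\alpha_n$ decreases and is square summable, the tails $\Xi_n\doteq\sum_{k\ge n}\alpha_k(J_k-J)$ exist and tend to zero almost surely. On such a path,
$$(I+\Xi_{n+1})(I+\alpha_nJ_n)=(I+\alpha_nJ+o(\alpha_n))(I+\Xi_n).$$
Let $n_k$ be the first $n$ with $\sum_{i<n}\alpha_i\ge k$. By the last display, the product of the factors between times $n_k$ and $n_{k+1}$ tends to $e^J$.

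Write $x'=x'_++x'_-$ for the spectral decomposition according to eigenvalues of $J$ with positive and nonpositive real part. In suitable norms, $e^J$ expands the first component by at least $a_1$ and the second by at most $a_0$, where $1<a_0<a_1$. Fix $a\in(a_0,a_1)$ and $\varepsilon>0$. From some index $k_0$ on, each block product preserves the cone $\|x'_-\|\le\varepsilon\|x'_+\|$ and multiplies $\|x'_+\|$ by at least $a$ on it.

Let $Q_k$ be the product from time $n_{k_0}$ to time $n_k$. On the first spectral subspace, the map $u\mapsto(Q_ku)_+$ expands by at least $a^{k-k_0}$ and is therefore bijective. Choose $u_k$ with $(Q_ku_k)_+=x$. Then $\|u_k\|\le a^{k_0-k}\|x\|$. If $\varepsilon$ is small, the cone condition gives $\|PQ_ku_k\|\ge\|Px\|/2$.

The initial factors are invertible, so the linear map $\theta_0\mapsto P\theta_{n_k}$ has norm at least $c\,a^k$ for some $c>0$. Within any ball, the set of $\theta_0$ with $\|P\theta_{n_k}\|\le a^{k/2}$ thus has measure $O(a^{-k/2})$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

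## B Proofs of Section 3

### B.1 Proof of Lemma 1

**Construction.** All runs have length $L$, where $L\ge N$ and $25\lambda^L\le1$. Let $\nu_0$ be uniform on $\{\pm2d\,e_1,\dots,\pm2d\,e_d\}$. Let $\nu_{j+1}$ be the law under $\pi_b$ of $5\phi$, where $\phi$ is the last feature vector of a run with seed drawn from $\nu_j$. Each $\nu_j$ is symmetric and finitely supported, with second moment at most $4d^2$.

The trajectory alternates between an *idle block* and an *episode*. The idle block is a string of $N$ states with zero features and zero rewards.

A step with feature vector $\phi$ *pays with sign* $\epsilon\in\{-1,1\}$ if it leads to the first idle state and its reward is
$$\pm\|\phi\|\quad\text{with probability}\quad\tfrac12\bigl(1\pm\epsilon\,\phi^\top w/\|\phi\|\bigr).$$
The reward is zero if $\phi=0$. Its mean is always $\epsilon\,\phi^\top w$.

After the idle block, an episode of type $j$ begins with probability $p_j$. Here $p_0=1/4$ and $p_j=3\cdot2^{-j-2}$ for $j\ge1$.

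- **Type 0.** Enter a test state $(i,\sigma)$, uniform on $\{1,\dots,d\}\times\{-1,1\}$, with feature vector $\sigma e_i$ for all actions. For $r,\tau\in\{-1,1\}$ and $1\le l\le d$, receive reward $r$ and enter a run with seed $2d\,\tau e_l$ with probability
$$\frac1{4d}\Bigl(1+\tfrac12\tau\sigma(I-M)_{il}+r\sigma b_i\Bigr).\tag{4}$$
The last step of this run pays with sign $+1$.
- **Type $j\ge1$.** Enter a run with seed drawn from $\nu_{j-1}$. With probability $2/3$, its last step pays with sign $-1$. Otherwise this step has reward zero and starts a second run with seed $5\phi$, whose last step pays with sign $+1$.

The numbers (4) are positive and sum to one. A run state records its level, its position, and which of the two endings applies. We keep only reachable states.

The chain returns to the first idle state within $N+2L$ steps from every state. Cycles of lengths $N+L$ and $N+L+1$ both occur. Hence the chain is irreducible, aperiodic and uniformly ergodic. The bound on the second moments of $\nu_j$ gives square integrability, and the test states give $\mathbb E[\phi_n\phi_n^\top]\succ0$.

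**Property (a).** We check the Bellman equation for $\phi^\top w$. It holds inside runs by (1), and at idle states because the entry laws are symmetric. It holds at a step that surely pays with sign $+1$. At the branching step it reads
$$\phi^\top w=\tfrac23(-\phi^\top w)+\tfrac13(5\phi)^\top w.$$
At the test state $(i,\sigma)$, the mean reward is $\sigma b_i$ and the mean seed is $\sigma(I-M)^\top e_i$. The equation there reads $\sigma w_i=\sigma b_i+\sigma((I-M)w)_i$, which holds when $b=Mw$.

Under any policy, the features and rewards of an episode are bounded by a constant times one plus the norm of its first seed. Episodes have bounded length, and these seeds have bounded mean norm. Thus, under $\pi$ and from any initial pair, the mean of $\|\phi_t\|+|R_{t+1}|$ is bounded in $t$. Iterating the Bellman equation gives $q_\pi=\phi^\top w$.

**Property (b).** Let $T$ be a function of the window with at most quadratic growth. The mean cycle length $\ell$ does not depend on $(M,b,w)$. By the renewal formula, $\ell\,\mathbb E[T(Y_n)]$ is the expected sum of $T$ over the windows starting in one cycle. No window meets two episodes.

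The parameter $w$ affects only windows that contain a payment. Since $L\ge N$, such a window lies within the paying run and the following idle block. For a run with seed law $\nu_j$ that pays with sign $\epsilon$, the expected sum of $T$ over these windows has the form
$$c_j+\epsilon\,\xi_j^\top w.$$
Here $c_j$ and $\xi_j$ depend only on $T$ and $\nu_j$. The second moment bound gives $\sup_j\|\xi_j\|<\infty$.

Averaging (4) over $\sigma$ shows that the seed of a type 0 episode has law $\nu_0$ for every $(M,b)$. The second run of a type $j$ episode has seed law $\nu_j$. Therefore
$$\ell\,\mathbb E[T(Y_n)]=a_T(M,b)+w^\top\Bigl(p_0\xi_0+\sum_{j\ge1}p_j\bigl(\tfrac13\xi_j-\tfrac23\xi_{j-1}\bigr)\Bigr).\tag{5}$$
The function $a_T$ is affine, because (4) is affine and is used at most once per episode. Since $p_0=\frac23p_1$ and $\frac13p_j=\frac23p_{j+1}$ for $j\ge1$, the coefficient of $w$ vanishes. Finally, $(M,b)$ affects only type 0 episodes, which have finitely many paths. This proves (b).

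**Property (c).** At $w=0$, only test states contribute to $\bar b$. This gives $\bar b=cb$ with $c=p_0/(d\ell)$, and by (5) the same holds for all $w$. The matrix $\bar A$ does not depend on $b$ or $w$. By (a), $\bar Aw=cMw$ for all $\|w\|<1$, so $\bar A=cM$.

**The finite family.** Add the coordinates of $\phi_nR_{n+1}$ to the list of functions $T_i$, and stack their vectors $\xi_j$. The vectors $u_j\doteq\frac13\xi_j-\frac23\xi_{j-1}$ lie in a finite-dimensional space. Choose $J_0\ge1$ so that $u_1,\dots,u_{J_0}$ span all of them.

The tail $\sum_{j>J}p_ju_j$ lies in this span and tends to zero as $J\to\infty$. It therefore equals $\sum_{j\le J_0}\varepsilon_ju_j$ with coefficients tending to zero. For large $J$, remove all types beyond $J$, replace $p_j$ by $p_j+\varepsilon_j>0$ for $1\le j\le J_0$, and normalize.

The resulting MDP is finite, and the coefficient of $w$ in (5) still vanishes for each $T_i$. This gives (b′). The other arguments are unchanged. ∎

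### B.2 Proof of Lemma 2

For $\theta\in\mathbb R^D$, let $\Lambda_\theta\doteq\{z:f_z(\theta)=0\}$. This set is empty or is an affine subspace of codimension $\operatorname{rank}H(\theta)\le D$.

**Part 1.** Suppose every $z\in\Omega$ is solved, and let $\vartheta(z)$ be the zero of $f_z$. If $\Lambda_\theta$ meets $\Omega$, then
$$b=M\Psi(\theta)\quad\text{for all }(M,b)\in\Lambda_\theta.\tag{6}$$
Indeed, this linear identity holds on the relatively open set $\Lambda_\theta\cap\Omega$.

*Step 1: a line of problems with a common equilibrium.* Let $\Omega_\varepsilon\doteq\{z\in\Omega:\|M\|<\varepsilon\}$. The maximum of $\operatorname{rank}H(\vartheta(z))$ over $\Omega_\varepsilon$ is integer valued and monotone in $\varepsilon$. Fix $\varepsilon<1/3$ so small that this maximum, denoted $r$, is the same for all smaller $\varepsilon$.

Let $K$ be as in Lemma 3. The points of $\Omega_{\varepsilon/(1+K)}$ where the rank is $r$ form a nonempty open set. By Lemma 4 and Rademacher's theorem, this set contains a point $z^\circ=(M^\circ,b^\circ)$ at which $f_0\circ\vartheta$ and $H\circ\vartheta$ are differentiable. Put $\theta^\circ=\vartheta(z^\circ)$ and $w^\circ=\Psi(\theta^\circ)$. By (6),
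$$\Lambda_{\theta^\circ}=\{(M,Mw^\circ):M\in M^\circ+V\}$$
for a linear space $V$ of codimension $r-d\le d-1$.

Apply Lemma 3 to $V(M^\circ)^{-1}$ to obtain $X$. For $|t|\le1$, set
$$M(t)\doteq(I-tX)M^\circ,\qquad z(t)\doteq(M(t),M(t)w^\circ)\in\Lambda_{\theta^\circ}.\tag{7}$$
The polynomial $\det(I-tX)$ has $d$ simple roots in $(-1,1)$. We have $\|M(t)\|<\varepsilon$, so $z(t)\in\Omega_\varepsilon$ except at these roots.

*Step 2: coordinates for the update.* Let $U$ be a complement of the kernel of $H(\theta^\circ)$, so that $\dim U=r$. Let $W$ be a complement of its range. For $\theta$ near $\theta^\circ$, there is a unique decomposition
$$f_{z(t)}(\theta)=-H(\theta)u_t(\theta)+k_t(\theta),\qquad u_t(\theta)\in U,\quad k_t(\theta)\in W.\tag{8}$$
Both $u_t$ and $k_t$ are continuous in $\theta$, affine in $t$, and zero at $\theta^\circ$. Moreover, $k_t(\theta)=0$ exactly when $z(t)+u_t(\theta)\in\Lambda_\theta$.

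We claim that, near $\theta^\circ$, the zero set of $k_t$ is the same for all $|t|\le1$. It suffices to show that $k_t(\theta)=0$ implies $\Lambda_\theta\cap\Omega_\varepsilon\ne\emptyset$. In that case $\operatorname{rank}H(\theta)\le r$, so the range of $H(\theta)$ is $H(\theta)U$. Since $\Lambda_\theta$ is nonempty, every $f_z(\theta)$ lies in that range, and every $k_{t'}(\theta)$ vanishes.

Suppose instead that $\theta_j\to\theta^\circ$, $t_j\to t$ and $k_{t_j}(\theta_j)=0$, while $\Lambda_{\theta_j}$ misses $\Omega_\varepsilon$. Because $D\le2d-1$, each $\Lambda_{\theta_j}$ contains an affine subspace of dimension $d^2-d+1$ through $z(t_j)+u_{t_j}(\theta_j)$. Along a subsequence, these converge to an affine subspace of $\Lambda_{\theta^\circ}$ through $z(t)$.

The matrix directions of the limit have codimension $d-1$. By Lemma 3 they contain an invertible $X'$. The matrix $M(t)+\tau X'$ is invertible for all small $\tau\ne0$, so the limit meets the open set $\Omega_\varepsilon$. Then so does $\Lambda_{\theta_j}$ for some $j$, a contradiction. The claim follows. Write $\mathcal E$ for the common zero set.

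*Step 3: orientation.* Near $\theta^\circ$, the set $\mathcal E$ consists exactly of the points $\vartheta(z^\circ+u)$ with small $u\in U$, and $u_0(\vartheta(z^\circ+u))=u$. By (8), $u_t(\theta)$ is a smooth function of $(f_0(\theta),H(\theta))$. Hence $u\mapsto u_t(\vartheta(z^\circ+u))$ is differentiable at zero. Its derivative is affine in $t$, so it equals $I+t\Gamma$ for a linear map $\Gamma$ on $U$. Thus
$$u_t=(I+t\Gamma)u_0+o(\|u_0\|)\quad\text{on }\mathcal E.\tag{9}$$

Fix $t\in[-1,1]$ with $z(t)\in\Omega$ and $I+t\Gamma$ invertible. Consider the homotopy
$$\bigl((1-\tau)u_t+\tau(I+t\Gamma)u_0,\ \ k_{(1-\tau)t}\bigr),\qquad0\le\tau\le1.$$
A zero near $\theta^\circ$ must lie in $\mathcal E$. By (9) it has $u_0=0$, so it is $\theta^\circ$. The local degree of $(u_t,k_t)$ is therefore $\operatorname{sign}\det(I+t\Gamma)$ times that of $(u_0,k_0)$.

The maps $f_{z(t)}$ and $f_{z^\circ}$ arise from these pairs through the same continuous family of isomorphisms in (8). Both have degree $(-1)^D$ by Lemma 4. Hence the sign is positive. Only finitely many $t$ were excluded, so
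$$\det(I+t\Gamma)\ge0\quad\text{for all }|t|\le1.\tag{10}$$

*Step 4: factorization.* Define $\Pi(M,b)\doteq b-Mw^\circ$. This linear map is onto $\mathbb R^d$ and vanishes on $\ker H(\theta^\circ)$. Its restriction to $U$ is therefore onto.

For small $u\in U$, let $\theta=\vartheta(z^\circ+u)$, and let $w(u)=\Psi(\theta)$. This is the solution of the linear system $z^\circ+u$, so it is smooth in $u$. Applying (6) to $z(t)+u_t(\theta)\in\Lambda_\theta$ gives
$$\Pi u_t(\theta)=\bigl(M(t)+O(\|u\|)\bigr)\bigl(w(u)-w^\circ\bigr).$$
Differentiating at $u=0$ yields $\Pi(I+t\Gamma)=M(t)\,w'(0)$. Comparing with the case $t=0$, we obtain $\Pi\Gamma=-X\Pi$ on $U$.

So $\Gamma$ preserves $U\cap\ker\Pi$, which has dimension $r-d$, and acts as $-X$ on the quotient. It follows that
$$\det(I+t\Gamma)=\det(I-tX)\,p(t),\qquad p(0)=1,\quad\deg p\le r-d\le d-1.$$
By (10), $p$ vanishes at each of the $d$ simple roots of $\det(I-tX)$. This is impossible.

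**Part 2.** Suppose the solved points are dense. Choose a solved $z^\circ$ with $\|M^\circ\|<1/(3+3K)$, with zero $\theta^\circ$ and output $w^\circ$. The Jacobian of a stable $C^1$ map at its zero is Hurwitz. The implicit function theorem therefore gives a locally unique $C^1$ branch of zeros $\vartheta(z)$ near $z^\circ$. By density and continuity,
$$\Psi(\vartheta(M,b))=M^{-1}b.\tag{11}$$
Hence $b=Mw^\circ$ on $\Lambda_{\theta^\circ}$ near $z^\circ$, and so on all of $\Lambda_{\theta^\circ}$. Construct the line (7) as before.

Let $J(t)$ be the Jacobian of $f_{z(t)}$ at $\theta^\circ$, which is affine in $t$. Suppose $\det(-J(t))<0$ at some $t$ with $z(t)\in\Omega$. By the implicit function theorem, all nearby $f_z$ would have a zero with a non-Hurwitz Jacobian, contradicting density. Thus $\det(-J(t))\ge0$ on $[-1,1]$.

Let $P$ be the Jacobian of $\Psi$ at $\theta^\circ$, and let $C$ be the block of $H(\theta^\circ)$ that acts on $b$. Differentiating (11) in $b$ gives $-PJ(t)^{-1}C=M(t)^{-1}$ for small $t$. By the Schur complement formula,
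$$\det(-J(t))=p(t)\det M(t),\qquad p(t)\doteq\det\begin{pmatrix}-J(t)&C\\-P&0\end{pmatrix}.$$
This polynomial identity extends to all $t$. Each nonzero term in the expansion of $p$ contains exactly $D-d$ entries of $J(t)$. So $\deg p\le d-1$, and $p(0)\ne0$. As in Part 1, $p$ must have $d$ roots, a contradiction. ∎

### B.3 Proof of Theorem 1

**One-step TD.** The update $F=\phi_n\delta_n(w)$ has expectation $-\bar A(w-w_*)$. For $x\ne0$, put $u_n=\phi_n^\top x$. Since $\varrho_{n+1}$ is independent of $u_n$, stationarity gives
$$2x^\top\bar Ax=(1-\gamma^2\chi)\,\mathbb E[u_n^2]+\mathbb E[(u_{n+1}-\gamma\varrho_{n+1}u_n)^2].$$
If the last term vanished, then $\mathbb E|u_n|=\gamma\,\mathbb E|u_n|$, contradicting $\mathbb E[\phi_n\phi_n^\top]\succ0$. So $-\bar A$ is Hurwitz whenever $\gamma^2\chi\le1$.

**Gradient TD.** The update of Sutton et al. (2008) is
$$F((w,v),Y_n)=\bigl((\phi_n-\gamma\varrho_{n+1}\phi_{n+1})\phi_n^\top v,\ \ \phi_n\delta_n(w)-v\bigr).$$
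Its expectation is $(\bar A^\top v,\ -\bar A(w-w_*)-v)$. The eigenvalues of the Jacobian solve $\mu^2+\mu+s^2=0$, where $s$ ranges over the singular values of $\bar A$. On a regular problem they have negative real parts, and the unique zero is $(w_*,0)$.

**The lower bound.** Let $\gamma^2\chi>1$. By Lemma 1(a) and (c), $\mathcal P(M,b,M^{-1}b)$ is a regular problem with $w_*=M^{-1}b$ for every $(M,b)\in\Omega$. Suppose an algorithm with $D<2d$ solves all of them.

Its expected update on one member is locally Lipschitz. By Lemma 1(b), the others differ from it by a finite linear combination of maps $F(\cdot,y)$, with coefficients affine in $(M,b)$. The expected updates therefore have the form (2) with locally Lipschitz $f_0$ and $H$. This contradicts Lemma 2.

Under Condition 2.4, use the finite family for the functions $T_i$. Property (b′) again gives the form (2), and the same contradiction follows. ∎

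## C Proof of Theorem 2

Define the function of $N$ observations
$$Z(O_{n-N+1},\dots,O_n)\doteq\sum_{i=0}^{N-1}Z_i(O_{n-i},\dots,O_n).$$
By stationarity and the Markov property, the Jacobian of the expected update is
$$J=\bigl[\,-G\quad\mathbb E[B]\,\bigr],\qquad G\doteq\mathbb E[Z\,h(S_n,A_n)^\top].$$
Let $\mathcal Z$ be the span of all values of $Z$, and let $\mathcal Z^d$ be the space of matrices with $d$ columns in $\mathcal Z$. Then $G\in\mathcal Z^d$.

**Step 1: convexity.** An *environment* is a finite MDP with features and zero rewards, together with a stationary state law $\kappa$ for $\pi_b$. It need not be irreducible. Taking disjoint unions shows that the set $\mathcal K$ of Jacobians of environments is convex.

Every element of $\mathcal K$ is a limit of Jacobians of finite problems with zero rewards. To see this, add $d$ absorbing states with features $e_1,\dots,e_d$. At each step, restart with probability $\varepsilon$ from the law $(1-\varepsilon)\kappa+\varepsilon\cdot\text{uniform}$. This defines a problem whose stationary law is within $\varepsilon$ of $\kappa$ in total variation. Now let $\varepsilon\to0$.

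**Step 2: zero is interior to the set of matrices $G$ in $\mathcal Z^d$.** Suppose not. By convexity there is a nonzero $Q\in\mathcal Z^d$ such that $\zeta\doteq Q^\top Z$ satisfies
$$\mathbb E[\zeta^\top h(S_n,A_n)]\ge0\tag{12}$$
in every environment. By the definition of $\mathcal Z$, there are observations $o_1,\dots,o_N$ with $\zeta_0\doteq\zeta(o_1,\dots,o_N)\ne0$. Let $a_t$ be the action in $o_t$, and let $s_t$ be a state with the features in $o_t$. Add a state $s_0$ with zero features. Define transitions as follows, with runs of length $L\ge N$.

- From $(s_t,a_t)$ with $1\le t<N$, and from $s_0$ under every action, move to $s_{t+1}$ with probability $1/2$. Otherwise enter a run with seed $2\phi-\gamma\bar\phi(s_{t+1})$, where $\phi$ is the current feature vector.
- From $(s_t,a)$ with $t\ge1$ and $a\ne a_t$, enter a run with seed $\phi(s_t,a)$.
- From $(s_N,a_N)$, enter a run with seed $\phi(s_N,a_N)+\zeta_0$.
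- After the last step of a run, return to $s_0$.

Then $h=-\zeta_0$ at $(s_N,a_N)$, $h=\phi$ at the last step of a run, and $h=0$ elsewhere.

The pair $(s_N,a_N)$ is reached only through $o_1,\dots,o_N$. It contributes $-c\|\zeta_0\|^2$ to the expected sum of $\zeta^\top h$ over a cycle, where $c=2^{-N}\prod_t\pi_b(a_t)$ does not depend on $L$. The last $N$ steps of a run have features with second moment $O(\lambda^L)$. By linear growth and the Cauchy–Schwarz inequality, its last step contributes $O(\lambda^{L/2})$. For large $L$ this contradicts (12).

**Step 3: an unstable direction.** A linear map sends the relative interior of a finite-dimensional convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). By Step 2, some $J_0$ in the relative interior of $\mathcal K$ has its first $d$ columns equal to zero. By Condition 4.1, some $J_1\in\mathcal K$ is nonsingular.

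The direction space of the affine hull of $\mathcal K$ projects onto $\mathcal Z^d$. We can therefore write $J_1-J_0=E_0+\dots+E_d$ within that space so that, among the first $d$ columns, $E_0$ has none nonzero and $E_j$ has only column $j$ nonzero. Put
$$J(t)\doteq J_0+\sum_{j=0}^dt_jE_j .$$
This matrix belongs to $\mathcal K$ for small $t$. Moreover,
$$\det J(t)=t_1\cdots t_d\,p(t),\qquad\deg p\le m<d,\qquad p(1,\dots,1)\ne0.$$

The polynomial $p$ cannot be divisible by all of $t_1,\dots,t_d$. So there are $j\ge1$ and an arbitrarily small $t^\circ$ with $t_j^\circ=0$, all other coordinates nonzero, and $p(t^\circ)\ne0$. As $t_j$ varies, the determinant has a simple zero at $t^\circ$. Hence the kernel of $J(t^\circ)$ is one-dimensional. It is spanned by $(e_j,0)$.

Choose a closed disc around zero that contains no nonzero eigenvalue of $J(t^\circ)$. For real matrices $J'$ near $J(t^\circ)$, let $\Delta(J')$ be the product of $-\mu$ over the eigenvalues $\mu$ in this disc, counted with multiplicity. This function is real and continuous, and it differs from $\det J'$ by a continuous nonvanishing factor. It is therefore negative at $J(t)$ for small $t_j$ of one sign.

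Nonreal eigenvalues come in conjugate pairs, so $\Delta(J')<0$ forces a positive real eigenvalue in the disc. If $J'$ is close enough to $J(t^\circ)$, a corresponding unit eigenvector is close to $\pm(e_j,0)$ and has a nonzero $w$-component.

**Step 4: divergence.** We have found an open set of matrices that meets $\mathcal K$, each member of which has a positive eigenvalue whose eigenvector has a nonzero $w$-component. By Step 1, this set contains the Jacobian of a finite problem with zero rewards. By continuity it also contains the Jacobians for all nearby transition probabilities.

With zero rewards, the recursion is $\theta_{n+1}=(I+\alpha_nJ_n)\theta_n$, where $J_n$ is a function of the finite irreducible chain of state-action windows. Lemma 5, with $P$ the projection onto $w$, completes the proof. ∎
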